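\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IQ}{\mathbb{Q}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\cl}[1]{\overline{#1}}

\title{Non-Tame Integration in an O-Minimal Structure\\ and its Application to Hybrid Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In~\cite{BBRRV20}, Bouyer et al.\ proved that qualitative reachability is decidable for cycle-reset stochastic hybrid systems with well-behaved distributions that are defined in an o-minimal structure with a decidable theory. They suggested going further with \emph{tame} measures, which would make the probabilities themselves definable. We show that this cannot be done for their whole class.

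First, we build an o-minimal expansion of the real field, with a decidable theory, in which a bounded definable function has a parametric Lebesgue integral that is definable in no o-minimal expansion of the real field. In fact, only the finitely supported probability measures are tame for all o-minimal expansions of the real field.
Second, we realize every smooth function $g\colon[0,1]\to(0,1)$ as the reachability probability, seen as a function of one initial value, of a cycle-reset system with two uniform delays. The system is defined in an o-minimal structure that depends on $g$, and whose theory is decidable if the derivatives of $g$ are uniformly computable. For systems with uniform choices, two random delays between strong resets are necessary, and with two, some smoothness is unavoidable.
\end{abstract}

\section{Introduction}

\subparagraph{O-minimality and probabilities.}
In an o-minimal structure, a definable set has finitely many connected components and a definable function cannot oscillate. This makes such structures a convenient setting for hybrid systems~\cite{LPS00}. Bouyer, Brihaye, Randour, Rivi\`ere and Vandenhove~\cite{BBRRV20} brought the approach to \emph{stochastic hybrid systems} (SHSs). Their systems are \emph{cycle-reset}: each cycle contains an edge that forgets the values of all variables. If the theory of the structure is decidable and the distributions are well behaved, one can decide whether a definable target is reached with probability $0$, and whether it is reached with probability $1$.

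Their algorithm never evaluates a probability. It relies on the fact that a definable set has positive Lebesgue measure exactly when it has an interior point. As a way to handle actual probabilities, their conclusion points to the \emph{tame measures} of Kaiser~\cite{Kai12}. A measure is tame for a structure if the integrals of definable families of functions are definable in some o-minimal expansion of it.

\subparagraph{Goals.}
We want to know what the hypotheses of~\cite{BBRRV20} imply about the reachability probability, as a function of the initial state. It need not be definable in the given structure, since integrating $1/x$ already produces a logarithm. The real question is whether enlarging the structure always repairs this. If it did, the states that meet a probability threshold would always form finitely many cells.

\subparagraph{Methods and contributions.}
We proceed in two steps. Section~\ref{sec:int} is about integration alone. Given a smooth function $g$, we consider the equation
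\[
h(x)+\int_2^3\frac{h(y)}{y-x}\,dy=g(x)\qquad(0\le x\le1)
\]
in the unknown $h$. It puts no constraint on finitely many derivatives of $h$ at finitely many points. Some solution is therefore generic enough for a theorem of Le~Gal~\cite{LG10} to apply, and \textbf{generates an o-minimal structure}. When the derivatives of $g$ are uniformly computable, we also make the \textbf{theory of this structure decidable} (Proposition~\ref{prop:main}). For an oscillating $g$, it follows that \textbf{the Lebesgue measure is not tame} for this structure. Every probability measure with infinite support fails to be tame for some o-minimal structure in the same way (Corollary~\ref{cor:tame}).

Section~\ref{sec:shs} applies this to SHSs. With a structure that depends on $g$, \textbf{every smooth $g\colon[0,1]\to(0,1)$ is a reachability probability} of a cycle-reset o-minimal SHS with two uniform delays (Proposition~\ref{prop:shs}). Some systems in the decidable class of~\cite{BBRRV20} thus have probabilities that define the integers, or threshold sets that are Cantor sets of positive measure. Among systems with uniform choices, the example is \textbf{tight} in two respects (Proposition~\ref{prop:tight}). With one random delay between strong resets, the probability is definable with parameters. With two, it is $C^k$ outside a set of smaller dimension, for every $k$.

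\subparagraph{Related work.}
Several positive results on o-minimal integration are known. Volumes of globally subanalytic families are definable in $\IR_{\mathrm{an,exp}}$~\cite{CLR00}, and belong to a class that is stable under integration~\cite{CM11}. Over any o-minimal expansion of the real field, antiderivatives of continuous definable functions of one variable are definable in the Pfaffian closure, which is o-minimal~\cite{Spe99}. To our knowledge, no o-minimal structure was known for which the Lebesgue measure is not tame.

The closest earlier work concerns incompatible structures. Rolin, Speissegger and Wilkie~\cite{RSW03} write any smooth function on a box as the sum of two functions, each definable in its own o-minimal structure. Grigoriev~\cite{Gri05} and Le~Gal~\cite{LG10} show that generic restricted smooth functions are o-minimal, and Le~Gal deduces that some o-minimal structures are incompatible with the restricted analytic functions. We use his criterion, and we owe to these works the idea of obtaining genericity from transversality. Our new point is that the incompatible analytic function can be an integral of a function that the structure itself defines.

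Our decidability proof follows the plan of Macintyre and Wilkie~\cite{MW96}: effective model completeness, together with the detection of non-singular zeros. The treatment of complements adapts ideas of Gabrielov~\cite{Gab96} and Wilkie~\cite{Wil99}. D.~J.~Miller~\cite{Mil10} has already used genericity to obtain decidable o-minimal theories, for families taken from quasianalytic classes. We give a direct proof that suits solutions of our equation.

\subparagraph{Notations.}
All structures expand the ordered field of reals. A \emph{$\IQ$-set} is a set definable without parameters in this field; first-order questions about $\IQ$-sets are decidable by Tarski's theorem. The closure of a set $A$ is $\cl A$. We freely use the basic properties of o-minimal structures~\cite{vdD98}: monotonicity, $C^k$ cell decomposition, uniform finiteness, definable choice, and the inequality $\dim(\cl A\setminus A)<\dim A$ for $A\neq\emptyset$.

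\emph{Smooth} means $C^\infty$. For $f\in C^\infty(\IR)$, let $\|f\|_r=\max\{|f^{(j)}(t)|\mid j\le r,\ |t|\le r\}$. We call $f$ \emph{computably smooth} if its derivatives $f^{(j)}$, $j\in\IN$, are computable real functions, uniformly in $j$. Finally, $K=[0,3]$ and $\IR_h=\langle\IR,<,+,\cdot,0,1,h|_K\rangle$, where $h|_K$ is extended by $0$ outside $K$.

\section{Integration in O-Minimal Structures}\label{sec:int}

The aim of this section is the following result. Items (i)--(iii) are proved in Sections~\ref{sec:eq} and~\ref{sec:gen}, and item (iv) in Section~\ref{sec:dec}.

\begin{proposition}[Prescribed integral]\label{prop:main}
Let $\nu$ be a Borel probability measure on $[2,3]$ with infinite support, let $g\in C^\infty(\IR)$, and let $\delta>0$. There is $h\in C^\infty(\IR)$ such that:
\begin{enumerate}[label=(\roman*)]
\item $h(x)+\int\frac{h(y)}{y-x}\,d\nu(y)=g(x)$ for all $x\in[0,1]$;
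\item $|h-g|\le\delta$ on $[0,1]$, and $|h|\le\delta$ on $[2,3]$;
\item $\IR_h$ is o-minimal;
\item if $g$ is computably smooth and the moments of $\nu$ form a computable sequence of reals, then the theory of $\IR_h$ is decidable.
\end{enumerate}
\end{proposition}

We refer to the hypothesis of (iv) as the \emph{effective case}.

\subsection{An Integral Equation with Many Solutions}\label{sec:eq}

Fix a computably smooth function $\chi$ that equals $1$ on $[0,1]$ and $0$ outside $[-\frac12,\frac32]$. Then $h_0=\chi g$ satisfies (i). For $\varphi\in C^\infty(\IR)$, put
\[
T\varphi(x)=\int\frac{\varphi(y)}{y-x}\,d\nu(y)\quad(x<2),
\qquad
\Pi\varphi=(1-\chi)\varphi-\chi\,T\varphi\in C^\infty(\IR).
\]
The function $\Pi\varphi$ equals $\varphi$ on $[2,3]$ and $-T\varphi$ on $[0,1]$. Adding it to a solution of (i) therefore gives another solution. Let $e_j$ be the image under $\Pi$ of the monomial $t^j$. In the effective case, the $e_j$ are computably smooth, uniformly in $j$.

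\begin{lemma}\label{lem:flex}
For distinct reals $x_1,\dots,x_n$ and $m\ge1$, the map $f\mapsto(f^{(j)}(x_i))_{i\le n,\,j<m}$ sends the linear span of $e_0,e_1,\dots$ onto $\IR^{nm}$.
\end{lemma}

\begin{proof}
Let $L(f)=\sum c_{ij}f^{(j)}(x_i)$ vanish on this span. We must show that $L=0$. Polynomials are dense for each seminorm $\|\cdot\|_r$, so $L(\Pi\varphi)=0$ for all smooth $\varphi$. Write $L(\chi f)=\sum c'_{ij}f^{(j)}(x_i)$; this sum only involves points $x_i\le\frac32$. Then
\begin{equation}\label{eq:dual}
L((1-\chi)\varphi)=\int\varphi(y)R(y)\,d\nu(y),
\qquad\text{where }R(y)=\sum_{i,j}\frac{j!\,c'_{ij}}{(y-x_i)^{j+1}}.
\end{equation}
The left-hand side is $0$ whenever $\varphi$ vanishes near the points $x_i$. So $R$ vanishes on the support of $\nu$, except possibly at these points. A rational function with infinitely many zeros is $0$, and partial fraction expansions are unique. Hence all $c'_{ij}$ are $0$, that is, $L(\chi\varphi)=0$ for all $\varphi$. By~\eqref{eq:dual}, we also have $L((1-\chi)\varphi)=0$, so $L=0$.
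\end{proof}

\subsection{Generic Solutions and O-Minimality}\label{sec:gen}

\subparagraph{Interpolation.}
We need to record the derivatives of $h$ at several points in a way that remains smooth when the points collide. For $x\in\IR^n$, let $W_x(t)=\prod_i(t-x_i)$. For $m\ge1$, let $H_m(f;x)$ be the unique polynomial of degree less than $nm$ such that $f-H_m(f;x)$ is a smooth multiple of $W_x^m$. This is the Hermite interpolation polynomial, and we identify it with its vector of coefficients. Define
\[
J_m\colon\IR^n\to\IR^n\times\IR^{nm},\qquad J_m(x)=(x,H_m(h;x)).
\]
In Newton's form, $H_m(f;x)$ is expressed through divided differences of $f$. By the Hermite--Genocchi formula, these are integrals of derivatives of $f$ over simplices. Hence $J_m$ is smooth. Moreover, on $[-k,k]^n$, the map $H_m(f;\cdot)$ and its first derivatives are bounded by a computable constant times $\|f\|_{\max(nm,k)}$. If $h$ is computably smooth, then $J_m$ and its derivatives are computable, uniformly in $n$ and $m$.

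\begin{lemma}\label{lem:jet}
The following are polynomial functions of $J_{m+1}(x)$, with rational coefficients that can be computed:
\begin{enumerate}[label=(\alph*)]
\item $J_{m'}(x')$, where $m'\le m+1$ and $x'$ lists some coordinates of $x$ in any order;
\item the Jacobian matrix $DJ_m(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=H_{m+1}(h;x)$. For (a), take the remainder of $q$ modulo the monic polynomial $W_{x'}^{m'}$.

For (b), write $h=q+W_x^{m+1}f$ with $f$ smooth, and let $\tilde x$ tend to $x$. The coefficients of $W_x-W_{\tilde x}$ are $O(|x-\tilde x|)$. By the binomial formula, $W_x^{m+1}$ is congruent modulo $W_{\tilde x}^m$ to a polynomial with coefficients $O(|x-\tilde x|^2)$. Therefore
\[
H_m(h;\tilde x)=(q\bmod W_{\tilde x}^m)+O(|x-\tilde x|^2).
\]
The first term is polynomial in $(q,\tilde x)$, and it remains to differentiate it at $\tilde x=x$.
\end{proof}

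\subparagraph{Regular pieces.}
A \emph{regular piece} of $\IR^N$ is a set
\[
S=\{P=0,\ R_1>0,\dots,R_l>0\},
\]
where $P=(P_1,\dots,P_c)$ and the $R_i$ are polynomials over $\IQ$, and $DP$ has rank $c$ at every point of $S$. We allow $c=0$ and $l=0$. A non-empty regular piece is a smooth manifold of dimension $N-c$.

Every $\IQ$-set $Z$ is a finite union of regular pieces. We recall the standard argument. Let $\mathfrak p$ be a prime ideal of polynomials over $\IQ$, of height $c$, with real zero set $V$. By generic smoothness, there are $P_1,\dots,P_c\in\mathfrak p$ and $\Delta\notin\mathfrak p$ such that $V\cap\{\Delta\ne0\}=\{P=0,\Delta^2>0\}$, and $DP$ has rank $c$ on this set. Multiply $\Delta$ by the polynomials outside $\mathfrak p$ that occur in a quantifier-free definition of $Z$. Splitting according to their signs writes $Z\cap V\cap\{\Delta\neq0\}$ as a finite union of regular pieces. Noetherian induction, starting from $\mathfrak p=0$, handles the rest. By Tarski's theorem, regular pieces can be enumerated, and a decomposition of $Z$ can be found by search.

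\begin{definition}[Generic function]
A function $h\in C^\infty(\IR)$ is \emph{generic} if, for all $n,m\ge1$, the map $J_m$ is transverse to every regular piece $S$ of $\IR^n\times\IR^{nm}$. Equivalently, $D(P\circ J_m)$ has rank $c$ at every point of $J_m^{-1}(S)$.
\end{definition}

\begin{lemma}\label{lem:generic}
Some generic $h$ satisfies (i) and (ii). In the effective case, $h$ can be chosen computably smooth.
\end{lemma}

\begin{proof}
Given $n,m,S$ and $k\ge1$, write $F=P\circ J_m$ and consider the requirement
\begin{equation}\label{eq:req}
|F|^2+\det(DF\,DF^{\top})+\sum_i\max\Bigl(0,\frac1k-R_i\circ J_m\Bigr)>0
\quad\text{on }[-k,k]^n.
\end{equation}
A function that meets all these countably many requirements is generic. By compactness, each requirement is an open condition on $h$ for $\|\cdot\|_{\max(nm,k)}$.

We claim that, from any $h$, a given requirement can be met by adding an arbitrarily small rational combination of the $e_j$. For each $x$, the linear map $f\mapsto H_m(f;x)$ sends the span of the $e_j$ onto $\IR^{nm}$. This follows from Lemma~\ref{lem:flex}, applied to the distinct coordinates of $x$ with derivatives of order less than $nm$. By continuity and compactness, finitely many functions $e_0,\dots,e_q$ suffice for all $x$ in an open neighborhood $O$ of $[-k,k]^n$. So the map
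\[
(x,\lambda)\mapsto\Bigl(x,\ H_m\bigl(h+\textstyle\sum_j\lambda_je_j;\,x\bigr)\Bigr)
\]
is a submersion on $O\times\IR^{q+1}$. By the parametric transversality theorem, it is transverse to $S$ as a function of $x$ for almost every $\lambda$. Such a $\lambda$ gives~\eqref{eq:req}, and by openness so do the nearby rational vectors. This proves the claim.

Number the requirements by $s=1,2,\dots$, and choose increasing integers $r_s\ge\max(3,s,nm,k)$, where $n,m,k$ are the parameters of requirement $s$. Start from $h_0=\chi g$ and a rational $\delta_0\in(0,\delta]$. At stage $s$, add to $h_{s-1}$ a rational combination of the $e_j$ so that the result $h_s$ meets requirement $s$ and
\[
\|h_s-h_{s-1}\|_{r_s}<2^{-s}\min(\delta_0,\dots,\delta_{s-1}).
\]
Then choose a rational $\delta_s>0$ such that every $f$ with $\|f-h_s\|_{r_s}\le\delta_s$ meets requirement $s$. The sequence converges in every seminorm to a smooth $h$. We have $\|h-h_s\|_{r_s}\le\delta_s$ for $s\ge1$, so $h$ is generic. It satisfies (i) because every $h_s$ does, and (ii) because $\|h-h_0\|_3\le\delta_0$.

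In the effective case, both conditions on $h_s$ are strict inequalities between computable reals, so $h_s$ can be found by search. A suitable $\delta_s$ is computed from a positive lower bound in~\eqref{eq:req} and the bounds on $H_m$ given above. The rate of convergence is known, so $h$ is computably smooth.
\end{proof}

\subparagraph{O-minimality.}
We now use the following theorem.

\begin{proposition}[Le Gal~\cite{LG10}]\label{prop:legal}
Let $f\in C^\infty(\IR)$ be \emph{strongly transcendental}: for all distinct reals $x_1,\dots,x_n$, there is a constant $C$ such that, for all $m$, the field generated by the $x_i$ and the $f^{(j)}(x_i)$ with $j\le m$ has transcendence degree at least $n(m+2)-C$ over $\IQ$. Then the expansion of the real field by $f|_{[0,1]}$ is o-minimal.
\end{proposition}

\begin{lemma}\label{lem:omin}
If $h$ is generic, then $\IR_h$ is o-minimal.
\end{lemma}

\begin{proof}
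Let $x\in\IR^n$ have distinct coordinates. For $f=h$, the field in Proposition~\ref{prop:legal} is generated by the coordinates of $a=J_{m+1}(x)$. Its transcendence degree is the least dimension of a $\IQ$-set containing $a$, hence of a regular piece containing $a$. By genericity, such a piece has codimension at most $n$ in $\IR^{n(m+2)}$. So $h$ is strongly transcendental, with $C=n$. The same then holds for $t\mapsto h(3t)$, to which we apply Proposition~\ref{prop:legal}.
\end{proof}

\subsection{Decidability of the Theory}\label{sec:dec}

In this subsection, $h$ is generic and computably smooth. We represent the definable sets of $\IR_h$ by $\IQ$-sets, as follows.

\begin{definition}[Basic and projected sets]
A subset of $K^n$ is \emph{basic} if it has the form $J_m^{-1}(Z)$ for a $\IQ$-set $Z\subseteq K^n\times\IR^{nm}$. A subset of $K^d$ is \emph{projected} if it is the image of a basic subset of some $K^n$ under the projection $\pi$ onto the first $d$ coordinates. It is represented by $d$, $n$, $m$ and a formula for $Z$.
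\end{definition}

These sets are definable in $\IR_h$, so the properties of o-minimal structures apply to them. By Lemma~\ref{lem:jet}(a), basic sets are effectively closed under Boolean operations, and under adding or permuting variables. So a formula built from projected sets and $\IQ$-sets with $\land$, $\lor$ and $\exists$, all variables ranging over $K$, effectively defines a projected set. It remains to handle emptiness and negation.

\begin{lemma}[Closure]\label{lem:closure}
The closure of a basic set $J_m^{-1}(Z)$ is the basic set $J_m^{-1}(\cl Z)$.
\end{lemma}

\begin{proof}
One inclusion follows from continuity. For the other, let $a=J_m(x)\in\cl Z$, and let $e$ be the least dimension of a $\IQ$-set containing $a$. Intersecting such a set with $\cl Z$ and decomposing it gives a regular piece $S\subseteq\cl Z$ of dimension $e$ that contains $a$.

By definable choice, there is a map $w\colon S\times(0,1)\to Z$, whose graph is a $\IQ$-set, such that $|w(b,t)-b|<t$. Its set $D$ of discontinuities has dimension at most $e$. The $\IQ$-set $\{b\mid(b,0)\in\cl D\}$ embeds in $\cl D\setminus D$, so it has dimension less than $e$ and does not contain $a$. Thus $w$ is continuous at all points of its domain close to $(a,0)$.

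By transversality, the map $(x',b)\mapsto J_m(x')-b$ on $\IR^n\times S$ is a submersion at $(x,a)$, where it vanishes. Let $v\mapsto(x'(v),b(v))$ be a continuous local section sending $0$ to $(x,a)$. For small $t>0$, the map $v\mapsto w(b(v),t)-b(v)$ is continuous and sends the closed ball of radius $t$ into itself. By Brouwer's theorem, it has a fixed point $v$. Then
\[
J_m(x'(v))=v+b(v)=w(b(v),t)\in Z,
\]
and $x'(v)$ tends to $x$ as $t$ tends to $0$.
\end{proof}

\begin{lemma}[Emptiness]\label{lem:empty}
It is decidable whether a projected set is empty.
\end{lemma}

\begin{proof}
It suffices to treat $X=J_m^{-1}(S)$ for a regular piece $S\subseteq K^n\times\IR^{nm}$. We run two searches in parallel.

If $X$ is empty, then by Lemma~\ref{lem:closure} the compact set $J_m(K^n)$ misses $\cl S$. We eventually verify this by subdividing $K^n$, enclosing the image of each part in a small rational box, and checking that these boxes miss $\cl S$.

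If $X$ contains a point $x$, then $D(P\circ J_m)(x)$ has rank $c$. Fix $n-c$ suitable coordinates at rational values close to those of $x$. By the implicit function theorem, the resulting system of $c$ equations in $c$ unknowns has a non-singular zero, around which all $R_i\circ J_m$ are positive. We eventually verify this by applying the Newton--Kantorovich test at rational points. (For $c=0$, we simply find a rational point of $X$.)
\end{proof}

\begin{lemma}[Boundary]\label{lem:boundary}
Given a projected set $A\subseteq K^d$ with $d\ge1$, one can compute a projected set $E\subseteq K^d$ of dimension less than $d$ that contains the boundary of $A$ in $\IR^d$.
\end{lemma}

\begin{proof}
The boundary of a finite union lies in the union of the boundaries. So we may assume that $A=\pi(X)$, where $X=J_m^{-1}(S)$ and $S$ is a regular piece. By genericity, $X$ is a smooth manifold. The function $\rho=\prod_iR_i\circ J_m$ is positive on $X$ and vanishes on $\cl X\setminus X$.

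Let $C_1$ be the set of points where $\pi\colon X\to\IR^d$ is not a submersion, and $C_2$ the set of points where $(\pi,\rho)\colon X\to\IR^{d+1}$ is not a submersion. They are given by rank conditions on Jacobian matrices, so they are effectively basic by Lemma~\ref{lem:jet}. By Lemma~\ref{lem:closure}, we can compute the projected set
\[
E=\pi(C_1)\cup E_2,\qquad\text{where }E_2=\pi\bigl(\cl{C_2}\cap\{\rho=0\}\bigr).
\]
By Sard's theorem, $\pi(C_1)$ has dimension less than $d$, and $Y=(\pi,\rho)(C_2)$ has dimension at most $d$. Since $E_2\times\{0\}\subseteq\cl Y\setminus Y$, we get $\dim E<d$.

Let $u$ be a boundary point of $A$. If $u\in A$, then $u\in\pi(C_1)$, because submersions are open. Otherwise, take points $u_j\in A$ tending to $u$. On the compact set $\cl X\cap\pi^{-1}(u_j)$, the function $\rho$ has a positive maximum, attained at some $x_j\in X$. The map $(\pi,\rho)$ is not open at $x_j$, so $x_j\in C_2$. A subsequence of $(x_j)$ tends to some $x\in\cl{C_2}$ with $\pi(x)=u$. As $u\notin A$, we have $x\in\cl X\setminus X$. Hence $\rho(x)=0$ and $u\in E_2$.
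\end{proof}

\begin{lemma}[Complement]\label{lem:compl}
Given a projected set $A\subseteq K^d$, one can compute a representation of $K^d\setminus A$ as a projected set.
\end{lemma}

\begin{proof}
We use induction on $d$. The case $d=0$ is Lemma~\ref{lem:empty}. Let $d\ge1$, and write $A_u=\{v\mid(u,v)\in A\}$ for $u\in K^{d-1}$. The condition $|A_u|\ge j$ on $u$ is projected. By the induction hypothesis, so are the conditions $|A_u|\le j$ and $|A_u|=j$. The same holds along the other coordinate directions.

\emph{Step 1: the lines in one coordinate direction meet $A$ in at most $k$ points, for a given $k$.}
Say that this is the last direction. Then $(u,v)\notin A$ if and only if, for some $j\le k$, we have $|A_u|=j$ and there are $v_1<\dots<v_j$ in $A_u$, all different from $v$. This condition is projected.

\emph{Step 2: $\dim A<d$.}
For an integer $k$, let $\Gamma_k(A)$ consist of the points of $A$ such that each of the $d$ axis-parallel lines through them meets $A$ in more than $k$ points. This set is projected, and $A\setminus\Gamma_k(A)$ is a union of $d$ projected sets to which Step~1 applies.

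Let $A$ be non-empty, of dimension $e<d$. We show that $\dim\Gamma_k(A)<e$ for large $k$. By uniform finiteness, for large $k$, an axis-parallel line that meets $A$ in more than $k$ points meets it in infinitely many. Suppose that $\Gamma_k(A)$ contains a cell of dimension $e$. As $e<d$, the projection that forgets a suitable coordinate is injective on this cell. Then $A$ has infinite fibers over a set of dimension $e$, which contradicts $\dim A=e$.

It follows that $\Gamma_{k_d}(\cdots\Gamma_{k_1}(A)\cdots)$ is empty for some $k_1,\dots,k_d$. We search for such integers with Lemma~\ref{lem:empty}. They express $A$ as a finite union of sets covered by Step~1, and we intersect the complements of these sets. Note that this procedure gives a correct answer on any input on which it halts.

\emph{Step 3: the general case.}
Take $E$ from Lemma~\ref{lem:boundary} and add $K^{d-1}\times\{0,3\}$ to it. For an integer $k$, consider the projected sets
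\[
F=\{u\mid|E_u|>k\},\qquad
G=(F\times K)\cup\bigl\{(u,\tfrac{v'+v''}2)\mid u\notin F,\ v',v''\in E_u\bigr\}.
\]
For large $k$, all fibers of $E$ over $F$ are infinite. Then $\dim F<d-1$, and so $\dim G<d$. We run Step~2 on $G\cap A$ for all $k$ in parallel. For some $k$ it halts, and we obtain $G\setminus A$ as a projected set.

If $(u,v)\in K^d\setminus G$, then $u\notin F$ and $v$ lies strictly between two consecutive points of $E_u$. The open segment between these points misses the boundary of $A$, so it lies inside $A$ or outside $A$. Hence $(u,v)\notin A$ if and only if either $(u,v)\in G\setminus A$, or, for some $i<j\le k$, we have $|E_u|=j$ and there are $v_1<\dots<v_j$ in $E_u$ with
\[
v_i<v<v_{i+1}\quad\text{and}\quad\bigl(u,\tfrac{v_i+v_{i+1}}2\bigr)\in G\setminus A.
\]
This condition is projected.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Lemmas~\ref{lem:generic} and~\ref{lem:omin} give (i)--(iii). For (iv), transport $\IR_h$ to $(0,3)$ along a bijection whose graph is a $\IQ$-set. The order, the constants and the graphs of $+$ and $\cdot$ become $\IQ$-sets. The graph of $h|_K$ becomes a projected set, because $J_1(t)=(t,h(t))$. By Lemma~\ref{lem:compl} and induction on formulas, every formula effectively defines a projected set. Sentences are then decided by Lemma~\ref{lem:empty}.
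\end{proof}

\subsection{Tame Measures}

\begin{definition}[Tame measure~\cite{Kai12}]
Let $\calM$ be o-minimal. A Borel measure $\mu$ on $\IR^n$ is \emph{$\calM$-tame} if some o-minimal expansion of $\calM$ defines the function $x\mapsto\int f(x,w)\,d\mu(w)$, where it exists, for every $f$ definable in $\calM$. Parameters are allowed here.
\end{definition}

We test tameness with the computably smooth function
\[
g_*(x)=\tfrac12+\tfrac14e^{-1/x^2}\sin(\pi/x),\qquad g_*(0)=\tfrac12.
\]
In $(0,1]$, it takes the value $\frac12$ exactly at the points $1/j$, for integers $j\ge1$. A structure that defines $g_*|_{[0,1]}$ therefore defines $\IN$, and is not o-minimal.

\begin{corollary}\label{cor:tame}
The Lebesgue measure on $\IR$ is not $\calM$-tame for some o-minimal $\calM$ with a decidable theory. A Borel probability measure on $\IR^n$ is $\calM$-tame for every o-minimal $\calM$ if and only if its support is finite.
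\end{corollary}

\begin{proof}
For the first claim, apply Proposition~\ref{prop:main} to $g_*$ and the uniform measure on $[2,3]$.

If $\mu$ has finite support, its integrals are finite sums, which are definable with parameters. Otherwise, some coordinate $w_i$ has a marginal with infinite support. Let $\beta\colon\IR\to(2,3)$ be a semialgebraic homeomorphism, and let $\nu$ be the image of $\mu$ under $w\mapsto\beta(w_i)$. Take $h$ from Proposition~\ref{prop:main} for $\nu$ and $g_*$. On $[0,1]\times\IR^n$, the function $h(x)+h(\beta(w_i))/(\beta(w_i)-x)$ is bounded and definable in $\IR_h$. Its integral against $\mu$ is $g_*(x)$.
\end{proof}

\section{Application to Stochastic Hybrid Systems}\label{sec:shs}

We now turn the integral of Proposition~\ref{prop:main} into a reachability probability, and then show that no simpler system of the same kind would do.

\subsection{Cycle-Reset Systems with Uniform Choices}

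We recall the model of~\cite{BBRRV20}. An SHS has finitely many locations, edges and real variables. Each location has a flow and an invariant, and each edge has a guard and a reset. A \emph{state} $s$ is a location together with a valuation in its invariant. We write $I(s)$ for the set of delays after which some edge is enabled, the invariant holding throughout; this set is assumed non-empty. One step from $s$ draws a delay in $I(s)$, then an enabled edge, then a new valuation according to the reset of that edge. For a target set $B$, let $p_B(s)$ be the probability of eventually reaching $B$ from $s$.

A reset is \emph{strong} if its set of outcomes and its distribution do not depend on the current valuation. The system is \emph{cycle-reset} if every simple cycle has an edge with a strong reset. It is \emph{defined in} $\calM$ if its flows, invariants, guards and reset relations are definable in $\calM$ without parameters.

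Call the distributions \emph{well behaved} if each delay or reset distribution is equivalent to the counting measure on its set of allowed values when this set is finite, and to the Lebesgue measure on it otherwise. The \emph{decidable class} of~\cite{BBRRV20} consists of the cycle-reset SHSs with well-behaved distributions that are defined in an o-minimal structure with a decidable theory.

\begin{definition}[Uniform SHS, depth]
Consider a cycle-reset SHS defined in an o-minimal structure. It is \emph{uniform} if each $I(s)$ is bounded, delays are uniform on $I(s)$, edges are chosen uniformly among the enabled ones, and every reset is strong or deterministic. A location is \emph{random} if $I(s)$ is infinite for one of its states. The \emph{depth} of a location $\ell$ is the largest number of random locations, $\ell$ included, on a path from $\ell$ without strong resets. The depth of the system is the largest depth of a location.
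\end{definition}

\subsection{Two Random Delays Produce Every Smooth Function}

\begin{example}\label{ex:sys}
Given $h$, the system $\calH_h$ has variables $x,y,z$ and locations $\ell_0,\ell_1,\ell_\top,\ell_\bot$. All invariants are $[0,1]^3$. In $\ell_0$, the variable $y$ grows at rate $1$; in the other locations, $z$ grows at rate $1$. The remaining variables are constant. Let
\[
\phi(x,y)=h(x)+\frac{h(2+y)}{2+y-x}\qquad(x,y\in[0,1]).
\]
The edges are the following.
\begin{center}
\begin{tabular}{lll}
edge & guard & reset\\\hline
$\ell_0\to\ell_1$ & true & none\\
$\ell_1\to\ell_\top$ & $z\le\phi(x,y)$ & none\\
$\ell_1\to\ell_\bot$ & $z>\phi(x,y)$ & none\\
$\ell_\top\to\ell_\top$, $\ell_\bot\to\ell_\bot$ & $z=1$ & $x,y,z:=0$
\end{tabular}
\end{center}
Delays are uniform on $I(s)$, and at most one edge is enabled at any time. The system is defined in $\IR_h$, it is cycle-reset, and its distributions are well behaved. If $\IR_h$ is o-minimal, it is uniform of depth $2$. The target $B$ is the set of states in $\ell_\top$, and we write $s_x=(\ell_0,(x,0,0))$.
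\end{example}

\begin{proposition}[Universality]\label{prop:shs}
Let $g\in C^\infty(\IR)$ map $[0,1]$ into $(0,1)$. There is $h$ such that $\IR_h$ is o-minimal and, in $\calH_h$,
\[
p_B(s_x)=g(x)\qquad\text{for all }x\in[0,1].
\]
If $g$ is computably smooth, $h$ can be chosen so that the theory of $\IR_h$ is decidable. In that case, $\calH_h$ belongs to the decidable class of~\cite{BBRRV20}.
\end{proposition}

\begin{proof}
Choose $\delta>0$ with $2\delta\le g\le1-2\delta$ on $[0,1]$, and apply Proposition~\ref{prop:main} with $\nu$ uniform. Since $2+y-x\ge1$, item (ii) gives $|\phi(x,y)-g(x)|\le2\delta$. So $\phi$ takes its values in $[0,1]$. From $s_x$, the first two delays make $y$ and $z$ independent and uniform on $[0,1]$. The target is reached exactly when $z\le\phi(x,y)$. By item (i), this has probability $\int_0^1\phi(x,y)\,dy=g(x)$.
\end{proof}

\begin{corollary}\label{cor:shs}
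\begin{enumerate}[label=(\alph*)]
\item For some $\calH_h$ in the decidable class of~\cite{BBRRV20}, every structure that defines $p_B$ defines $\IN$.
\item Every closed set $C\subseteq[0,1]$ equals $\{x\in[0,1]\mid p_B(s_x)\le\frac12\}$ for some $\calH_h$ with $\IR_h$ o-minimal. If $\IR\setminus C$ is the union of a computable sequence of bounded open intervals with rational endpoints, the theory of $\IR_h$ can be made decidable.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $g=g_*$. For (b), write $\IR\setminus C=\bigcup_{j\ge0}U_j$ with bounded open rational intervals $U_j$. Let $b_j$ be a standard bump function, positive on $U_j$ and zero elsewhere, scaled so that its derivatives of orders $0,\dots,j$ are bounded by $2^{-j-3}$. Take $g=\frac12+\sum_jb_j$. This function is smooth, and it is computably smooth if the sequence $(U_j)$ is computable.
\end{proof}

By (a), no finite partition of the states that is definable in an o-minimal structure can separate those with probability above $\frac12$ from the others. In (b), we may take the Smith--Volterra--Cantor set, which has positive measure and empty interior. So, within the decidable class, threshold sets can violate the equivalence between positive measure and non-empty interior on which the algorithm of~\cite{BBRRV20} rests.

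\subsection{Tightness of the Example}

In this subsection, definability allows parameters.

\begin{proposition}\label{prop:tight}
Let $\calH$ be a uniform cycle-reset SHS defined in an o-minimal structure $\calM$, and let $B$ be definable.
\begin{enumerate}[label=(\alph*)]
\item If $\calH$ has depth at most $1$, then $p_B$ is definable in $\calM$.
\item Suppose that $\calH$ has depth at most $2$, and let $\sigma$ be a definable map from an open subset of $\IR^d$ to the states. For every $k$, the function $p_B\circ\sigma$ is $C^k$ outside a closed definable set of dimension less than $d$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first show that, on the states of a location of depth $j$, the function $p_B$
\begin{itemize}
\item is definable and has finite range, if $j=0$;
\item is definable, if $j\le1$;
\item has the form $\int_0^1\Phi(s,u)\,du$ with $\Phi$ bounded and definable, if $j\le2$.
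\end{itemize}
The edges without strong resets form an acyclic graph, and we use induction along it.

For $s\notin B$, the value $p_B(s)$ is the average over $\tau\in I(s)$ of a quantity $q(s,\tau)$, itself an average over the edges enabled after delay $\tau$. An edge with a strong reset contributes a constant. Any other edge contributes the value of $p_B$ at a state that depends definably on $(s,\tau)$.

If the location is not random, the size of $I(s)$ is uniformly bounded. On each part of a finite definable partition, $p_B$ is then a fixed convex combination of finitely many such contributions. This preserves each of the three properties.

If the location is random, its successors in the acyclic graph have depth less than $j$. The set $I(s)$ consists of a bounded number of points and intervals, so the quantile function $\theta(s,u)$ of the delay is definable. Extending $q$ by $0$, we get $p_B(s)=\int_0^1q(s,\theta(s,u))\,du$ for $s\notin B$. For $j\le2$, the integrand is bounded and definable. For $j=1$, it also has finite range. Its integral is then a linear combination of lengths of definable subsets of $(0,1)$, which are definable functions of $s$. This completes the induction and proves (a).

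For (b), we now have $p_B(\sigma(x))=\int_0^1\Phi(x,u)\,du$ with $\Phi$ bounded and definable. Take a $C^k$ cell decomposition adapted to $\Phi$, and an open cell $C$ of its projection to $\IR^d$. Rescale each band above $C$ affinely in $u$, and add up the resulting integrands. We may thus assume that $\Phi$ is bounded and $C^k$ on $C\times(0,1)$.

For a multi-index $\alpha$ with $|\alpha|\le k$, let $b_\alpha(x)=\sup_u|\partial_x^\alpha\Phi(x,u)|$. We claim that $b_\alpha$ is finite outside a set of dimension less than $d$. Being definable, it is then locally bounded outside a closed set of dimension less than $d$. Item (b) follows by differentiating under the integral sign.

The claim holds for $\alpha=0$. Suppose that it holds for $\Psi=\partial_x^\alpha\Phi$ and fails for $\partial_{x_i}\Psi$. Then there is an open box $U$ such that $\Psi$ is bounded on $U\times(0,1)$, while $\partial_{x_i}\Psi(x,\cdot)$ is unbounded for every $x\in U$. By the monotonicity theorem,
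\[
|\partial_{x_i}\Psi(x,u)|+|\partial_{x_i}\Psi(x,1-u)|\to\infty\qquad\text{as }u\to0,
\]
for every $x\in U$. Integrate along a segment of $U$ parallel to the $i$-th axis. By Fatou's lemma, the total variations of the functions $\Psi(\cdot,u)$ on this segment are unbounded. But these functions are uniformly bounded and, by o-minimality, have a uniformly bounded number of intervals of monotonicity. This is a contradiction.
\end{proof}

For $d=1$, the exceptional set in (b) is finite. So Proposition~\ref{prop:shs} holds for all smooth $g$, but for no finite $k$ can it be extended to all $g$ of class $C^k$.

\section{Conclusion}

\subparagraph{Summary.}
Section~\ref{sec:int} showed that a parametric integral of an o-minimal function can be any smooth function on $[0,1]$, and that for computable data the structure can have a decidable theory. As a consequence, no probability measure with infinite support is tame for all o-minimal structures. Section~\ref{sec:shs} showed that two uniform delays make this visible in cycle-reset SHSs. The hypotheses of~\cite{BBRRV20} thus control the probabilities $0$ and $1$, but imply no o-minimality for the values in between. An extension by tame measures needs a further assumption on the structure.

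\subparagraph{Possible extensions and future work.}
Our structures are built for the purpose, and our results say nothing about familiar ones such as the real exponential field. It would be useful to have a checkable condition on a structure that guarantees tame integrals.

Two questions remain about the probabilities themselves. We do not know whether Proposition~\ref{prop:tight}(b) holds at every depth. Nor do we know whether depth $2$ suffices to realize every smooth function of several initial values.

\end{document}
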